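# Sharp lower bounds for approximations of the likelihood of a randomly scaled AR(1)-process

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a stationary Gaussian AR(1) process with coefficient $a$, $0<|a|<1$, observed through the multiplicative noise of Genon-Catalot and Kessler. Its likelihood is a product of explicit mixtures whose length grows with time. For fixed, known parameters, we determine how well these mixtures can be approximated in mean Kullback information per observation. With the first $k$ components, and any choice of scale and weights, the least loss is $|a|^{(2+o(1))k^2}$. Among all approximations with loss $e^{-2t}$, the least number $N$ of values satisfies $\log N\sim\frac23t^{3/2}/\sqrt{\log(1/|a|)}$, and a recursive algorithm attains this bound. If memory is measured by entropy, a larger Lyapunov exponent replaces $\log(1/|a|)$. We also prove that the one- and two-component estimators proposed by these authors are inconsistent.

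MSC: primary 93E11, 60G35; secondary 62M09, 41A46.

Keywords: hidden Markov models, approximate likelihood, lower bounds, quantization, finite memory.

Running title: Lower bounds for a randomly scaled AR(1).

## 1 Introduction

The likelihood of a hidden Markov model (HMM) is the product of the conditional densities of each observation given the earlier ones. When the hidden chain is real valued, these densities usually range over an infinite-dimensional set, and computations replace them by simpler ones. One would like to know how small the resulting loss of log-likelihood can be.

Genon-Catalot (2003) and Genon-Catalot and Kessler (2004a) gave a model in which this question can be studied exactly. A Gaussian AR(1) signal with coefficient $a$ is multiplied by a particular heavy-tailed noise, and the $n$-th conditional density is an explicit mixture of $n$ components. Genon-Catalot and Kessler (2004b), hereafter GK, report that in simulations one or two components carry almost all the mass. They prove that the limiting weights have moments of all orders, and they propose estimators based on one and on two components. Whether these estimators converge to the true parameter is left open.

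Consistency of the exact maximum likelihood estimator has since been proved for wide classes of HMMs (Douc et al., 2011). Other filters made of growing mixtures have been found (Chaleyat-Maurel and Genon-Catalot, 2006; Papaspiliopoulos and Ruggiero, 2014), and pruning their components is a practical way to run them (Kon Kam King et al., 2021).

The memory needed for prediction has mostly been studied for hidden chains with finitely many states. Marzen and Crutchfield (2017) bound from above the number and the entropy of the states of an approximate predictor, by means of two dimensions of the law of the filter. Feng and Meng (2026) show that $O(\log(1/\delta))$ bits give accuracy $\delta$ for positive finite HMMs, and that this order is optimal for non-degenerate two-state models. For growing mixtures, we know of no matching lower bounds on the number of components or on the memory.

In this paper we obtain such bounds, with exact leading constants, for the model of GK with fixed parameters and $0<|a|<1$. Set $\ell=\log(1/|a|)$. Suppose that an approximation selects one of $N$ dictionaries of $k$ arbitrary distributions and mixes its elements, both choices depending on the whole past. The least $N$ compatible with a mean Kullback loss $e^{-2t}$ satisfies
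$$\log N=\sum_{j\ge k}(t-\ell j^2)_++O(t\log t).$$
In particular, accuracy $\delta$ costs of order $(\log(1/\delta))^{3/2}$ bits. At the logarithmic scale, no retuning of the scale and weights of the first $k$ components improves on plain truncation.

Several parts of the method are classical. Rounding coefficients one by one goes back to Kolmogorov and Tikhomirov (1959), and libraries of subspaces appear in Temlyakov (1998). Feng and Meng (2026) use Pinsker's inequality with a small ball estimate for their lower bounds, and a rounded stable filter for their upper bounds. The new step is a small ball estimate in growing dimension, which rests on an exact formula for a Jacobian of the filter.

Section 2 sets out the model. In Section 3, we find the size of the mixture weights. Section 4 contains the lower bounds and shows that they are attained. Section 5 gives a recursive algorithm with optimal memory. In Section 6, we prove that both estimators of GK are inconsistent. Section 7 lists open problems. Two classical tools and the proof of a stability lemma are in the Appendix.

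## 2 Model and assumptions

Let $((U_n,Z_n),n\in\mathbb Z)$ be the stationary process defined by
$$Z_n=U_n\varepsilon_n,\qquad U_n=aU_{n-1}+\eta_n,\qquad 0<|a|<1 .$$
Here $(\varepsilon_n)$ and $(\eta_n)$ are independent i.i.d. sequences, $\eta_n$ is $\mathcal N(0,\beta^2)$, and $\varepsilon_n$ has density $\lambda|z|^{-3}e^{-\lambda/z^2}$. Our questions are invariant under a change of scale, so we take $\beta=1$ and $2\lambda=1$. We write
$$q=a^2,\qquad \ell=\log(1/|a|),\qquad \sigma^2=1/(1-q),\qquad \underline Z_n=(Z_n,Z_{n-1},\dots).$$
The positive constants $c,C$, and those in $O(\cdot)$, depend only on $a$ unless otherwise stated. They may change from line to line.

For a sequence $(b_i)$, or its generating series, set $\|b\|_R=\sum_i|b_i|R^i$. For measures, $\|\cdot\|$ is the total variation norm. The Kullback information satisfies
$$\tfrac12\|P-Q\|^2\le K(P,Q)\le\tfrac12\sup\Big|\log\frac{dP}{dQ}\Big|^2. \tag{1}$$
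The first inequality is Pinsker's. The second is Hoeffding's lemma applied to $\log(dQ/dP)$ under $P$.

## 3 Exact predictor

### 3.1 Known formulae

The facts in this subsection are taken from GK (Propositions 3.1, 4.1, 4.2, Lemma 4.2 and Section 8.1) and rewritten with generating functions.

Let $\mu_{v,i}$ be the law with density proportional to $u^{2i}e^{-u^2/2v}$. For a probability $\alpha$ on $\mathbb N$, set $\mathrm{SG}(v,\alpha)=\sum_i\alpha_i\mu_{v,i}$. We call $v$ the scale, and put
$$G_\alpha(s)=\sum_i\alpha_is^i,\qquad S_\alpha(s)=\sum_i(2i+1)\alpha_is^i,\qquad x=\frac{z^2}{z^2+v}.$$
If the signal has law $\mathrm{SG}(v,\alpha)$, the observation has the law $P_{v,\alpha}$ given by
$$P_{v,\alpha}(dz)=\frac{v\,S_\alpha(x)}{2(z^2+v)^{3/2}}\,dz,\qquad P_{v,\alpha}([-z,z])=x^{1/2}G_\alpha(x). \tag{2}$$
After observing $z\ne0$, the signal has law $\mathrm{SG}(vx,\hat\alpha)$ and the next signal has law $\mathrm{SG}(v',\alpha')$, where
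$$v'=F_z(v)=1+qvx,\qquad p=1-1/v', \tag{3}$$
$$G_{\hat\alpha}(s)=s\,S_\alpha(xs)/S_\alpha(x),\qquad G_{\alpha'}(s)=G_{\hat\alpha}(1-p+ps). \tag{4}$$
The map $F_z$ preserves $[1,\sigma^2]$, so that $0<p\le q$. Its derivative is $qx^2\le q$.

The exact likelihood is computed by starting (3)-(4) from $(\sigma^2,\delta_0)$. When the starting time tends to $-\infty$, the scales converge and the laws converge weakly, almost surely. The limit $\mathrm{SG}(V_n,\alpha^{(n)})$ is the law of $U_{n+1}$ given $\underline Z_n$, and is a stationary ergodic solution of (3)-(4).

We denote by $x_n$ and $p_n=1-1/V_n$ the quantities used in the step that reads $Z_n$. The law of $Z_{n+1}$ given $\underline Z_n$ is $\tilde P_n=P_{V_n,\alpha^{(n)}}$, and we write $\tilde P=\tilde P_0$.

### 3.2 Size of the mixture weights

Call *Bernoulli sum* the law of a finite sum of independent Bernoulli variables. These are the laws whose generating function is a polynomial with only real zeros (see Pitman, 1997). Let $M=2q/(1-q)$. Let $\mathcal A$ be the closure, for coordinatewise convergence, of the Bernoulli sums with parameters at most $q$ and mean at most $M$.

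**Lemma 3.1.** *Set $M'=M/(1-q)$ and $c_0=e^{-M'}$. Let $\alpha\in\mathcal A$, $v\in[1,\sigma^2]$ and $z\neq0$.*

1) *We have $\alpha_0\ge c_0$ and $(i+1)\alpha_{i+1}\le M'\alpha_i$. Hence $\mathcal A$ is compact for each norm $\|\cdot\|_R$.*

2) *We have $\alpha'\in\mathcal A$. If $\alpha$ is a Bernoulli sum, then $\hat\alpha$ is a Bernoulli sum with mean at most $M+2$.*

3) *There are constants $c_1,C_1>0$ such that, for $k\ge1$,*
$$c_1\,k\,p^kx^{k-1}\alpha_{k-1}\le\alpha'_k\le C_1\,k\,p^kx^{k-1}\alpha_{k-1}. \tag{5}$$

*Proof.* 1) For a Bernoulli sum with parameters $\pi_j\le q$, we have $G_\alpha(s)=\alpha_0\prod_j(1+o_js)$, where $o_j=\pi_j/(1-\pi_j)$ and $\sum_j o_j\le M'$. Both inequalities follow, and they pass to the closure.

2) By 1), the recursion is continuous on $\mathcal A$, so we may assume that $\alpha$ is a Bernoulli sum. The polynomial $f(s)=G_\alpha(xs)/G_\alpha(x)$ generates a Bernoulli sum $J$ with smaller parameters. Rolle's theorem, applied to $|s|^{1/2}f(s)$ on $(-\infty,0]$, shows that all zeros of $f+2sf'$ are negative. Hence $\hat\alpha$ is a Bernoulli sum. Since $\operatorname{Var}J\le EJ$, its mean is
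$$1+\frac{E[J(2J+1)]}{E[2J+1]}=1+EJ+\frac{2\operatorname{Var}J}{2EJ+1}\le M+2 .$$
The passage to $\alpha'$ multiplies each parameter by $p\le q$, and $q(M+2)=M$.

3) By (4),
$$\alpha'_k=\frac{p^k}{S_\alpha(x)}\sum_{i\ge k-1}(2i+1)x^i\alpha_i\binom{i+1}{k}(1-p)^{i+1-k},$$
and $c_0\le S_\alpha(x)\le 2M+1$. The first term gives the lower bound. By 1), the term with $i=k-1+r$ is at most $2kx^{k-1}\alpha_{k-1}(1+r)^2M'^r/r!$. Summing over $r$ gives the upper bound. □

Define
$$\mathcal A^*=\{\alpha\in\mathcal A:\ \alpha_j\le C_1^j\,j!\,e^{-\ell j^2}\text{ for all }j\}. \tag{6}$$
This compact set contains $\delta_0$, and by (5) the recursion preserves it. At a given scale, an SG law determines its weights. Therefore $\alpha^{(n)}\in\mathcal A^*$ almost surely.

We record two consequences of (2) and Lemma 3.1. First, let $\alpha\in\mathcal A$, let $\bar\alpha$ be a probability with $\bar\alpha_0\ge c_0$, and let $v,\bar v\in[1,\sigma^2]$. Changing the scale and then the weights gives
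$$\sup\Big|\log\frac{dP_{v,\alpha}}{dP_{\bar v,\bar\alpha}}\Big|\le C\big(|v-\bar v|+\|\alpha-\bar\alpha\|_2\big). \tag{7}$$
Second, given $\underline Z_{n-1}$, the variable $x_n$ has density $\frac12x^{-1/2}S_{\alpha^{(n-1)}}(x)$ on $(0,1)$. Moreover
$$x_n=\frac{p_n}{q}\,\frac{V_n}{V_{n-1}} . \tag{8}$$
So the conditional density $f_n$ of $p_n$ is carried by the interval on which $1<V_n<1+qV_{n-1}$, and on this interval
$$c\le f_n(p)\le Cp^{-1/2}. \tag{9}$$

Now set
$$\xi_n=\log(|a|/p_n),\qquad \gamma=E\xi_0,\qquad A_k=\sum_{j=0}^{k-1}(2k-2j-1)\,\xi_{-j}.$$
We have $\xi_n>\ell$ almost surely, and (9) gives $\ell<\gamma<\infty$. By (8), $E\log F'_{Z_1}(V_0)=-2\gamma$. Thus $-2\gamma$ is the Lyapunov exponent of the scale recursion, while $-2\ell$ is the logarithm of its uniform Lipschitz bound.

**Proposition 3.1.** *Almost surely, for all $k\ge1$,*
$$\log\alpha^{(0)}_k=-A_k+\log k!+O(k).$$
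*Moreover, $A_k/k^2\to\gamma$ almost surely and in $L^1$.*

*Proof.* By (8), $p_n^kx_n^{k-1}=|a|\,e^{-(2k-1)\xi_n}(V_n/V_{n-1})^{k-1}$. Iterate (5) $k$ times. The ratios of scales contribute $\prod_{j=1}^{k-1}(V_0/V_{-j})=e^{O(k)}$, which proves the formula. With $s_r=\xi_0+\dots+\xi_{1-r}$ and $s_0=0$, we have $A_k=\sum_{r=1}^k(s_{r-1}+s_r)$. The ergodic theorem gives the limit. □

**Remark.** The weights are all positive and decay like $e^{-(\gamma+o(1))k^2}$. This sharpens Proposition 4.3 of GK and agrees with their simulations.

## 4 Main results

### 4.1 Statement of the problem

An *approximate predictor* is a probability $Q$ on $\mathbb R$ depending measurably on $\underline Z_0$. Its loss is
$$D(Q)=E\,K(\tilde P,Q).$$
This is the expected loss of log-likelihood per observation, the quantity that appears in Theorem 5.1 of GK.

We say that $Q$ has *type $(k,N)$* if there are $N$ fixed dictionaries, each made of $k$ probabilities on $\mathbb R$, such that $Q$ is always a mixture of the elements of one dictionary. Type $(1,N)$ means that $Q$ takes at most $N$ values. Let $N_k(t)$ be the least $N$ for which some $Q$ of type $(k,N)$ has $D(Q)\le e^{-2t}$.

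The upper bound on $N_k(t)$ will follow from (6). For the lower bound, the size of the weights is not enough, since they could nearly be functions of a few of them. We must show that they jointly fill a volume comparable to the product of their sizes.

### 4.2 A small ball estimate

For a series $X(s)=\sum_iX_is^i$ and a complex number $p$, define
$$T_pX(s)=\sum_i(2i+1)(p/q)^i(1+ps)^{i+1}X_i. \tag{10}$$
By (4) and (8), the series $G_{\alpha^{(m)}}(s/V_m)$ is proportional to the image of $G_{\alpha^{(m-1)}}(s/V_{m-1})$ under $T_{p_m}$.

Fix $\underline Z_{-1}$, and let $B(s)=\sum_i b_is^i$ be the multiple of $G_{\alpha^{(-1)}}(s/V_{-1})$ with constant term 1. By (6),
$$b_0=1,\qquad 0\le b_i\le C^i\,i!\,e^{-\ell i^2}. \tag{11}$$
Then $\tilde P_{n+1}$ is a function $P(\mathbf p)$ of $\mathbf p=(p_0,\dots,p_{n+1})$. It is the symmetric law such that
$$P(\mathbf p)([-z,z])=x^{1/2}\,\frac{W(vx)}{W(v)},\qquad W=T_{p_{n+1}}\cdots T_{p_0}B,\qquad v=\frac1{1-p_{n+1}} . \tag{12}$$
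In this subsection we treat the $p_m$ as free variables in $(0,q]$, and keep the notation $\xi_m=\log(|a|/p_m)$. All bounds are uniform in $B$ satisfying (11).

Since $T_0B=1$, the value $p_0=0$ erases the remote past. At this value the Jacobian is explicit.

**Lemma 4.1.** *Let $X^{(0)}=1$ and $X^{(m)}=T_{p_m}X^{(m-1)}$. Let $\Delta_m$ be the determinant of $X^{(m)},\partial_{p_1}X^{(m)},\dots,\partial_{p_m}X^{(m)}$ in the basis $1,s,\dots,s^m$. Then*
$$|\Delta_n|=\prod_{m=1}^n(2m-1)!!\;X^{(m-1)}(0)\;p_m^{m^2-1}q^{-m(m-1)/2}\ \ge\ \prod_{m=1}^n|a|^me^{-m^2\xi_m}.$$

*Proof.* Write $p=p_m$ and use the basis $(1+ps)^i$, $0\le i\le m$. The change of basis has determinant $p^{m(m+1)/2}$.

The first $m$ columns are the images under $T_p$ of the columns of $\Delta_{m-1}$. By (10), their coordinate of index $0$ vanishes. Their coordinate of index $i+1$ is $(2i+1)(p/q)^i$ times the old coordinate of index $i$. The coordinate of index $0$ of the last column is its value at $s=-1/p$, namely $-X^{(m-1)}(0)/p$. Hence
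$$|\Delta_m|=p^{m(m+1)/2}\,\frac{X^{(m-1)}(0)}{p}\,\prod_{i<m}\big[(2i+1)(p/q)^i\big]\,|\Delta_{m-1}| .$$
This gives the formula. The inequality follows from $X^{(m-1)}(0)\ge1$ and $p_m\le1$. □

Let $g\in\{\ell,\gamma\}$, $n\ge3$ and $\log n\le h\le n$. Denote by $\Omega(g,h)$ the set of $(p_1,\dots,p_n)\in(0,q]^n$ such that
$$|\xi_n+\dots+\xi_{n-r+1}-gr|\le h\qquad(1\le r\le n).$$
On this set, $p_m\ge ce^{-2h}$ for all $m$.

**Lemma 4.2.** *Set $\varrho=3\sigma^2$. Let $(p_1,\dots,p_n)\in\Omega(g,h)$. Let $w_0,\dots,w_n$ be complex, with $|w_0|\le6$ and $|w_m|\le(1+1/n)p_m$ for $m\ge1$. For every entire series $X$ and $0\le j\le n$,*
$$\|T_{w_n}\cdots T_{w_0}X\|_{\varrho e^{2gj}}\le e^{gj^2+Cnh}\,\|X\|_{Ce^{2h}} .$$

*Proof.* Put $\omega=1+1/n$, so that $2i+1\le2n\omega^i$. Since $p_m\le q$ and $p_m^2/q=e^{-2\xi_m}$, formula (10) gives, for $m\ge1$,
$$\|T_{w_m}X\|_R\le4n(1+R)\,\|X\|_{R'},\qquad R'=\omega^3(1+e^{-2\xi_m}R).$$
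Apply this for $m=n,\dots,1$, starting from $R_0=\varrho e^{2gj}$. As $e^{-2\xi_m}\le q$, the successive radii satisfy
$$R_r\le e^3\big(\sigma^2+e^{-2gr+2h}R_0\big)\le Ce^{2h}e^{2g(j-r)_+}.$$
The product of the factors $4n(1+R_r)$, $0\le r<n$, is at most $(Cne^{2h})^ne^{gj(j+1)}$. Also $R_n\le Ce^{2h}$. Finally, $\|T_{w_0}X\|_R\le CR\|X\|_{CR}$ for $R\ge1$. □

**Proposition 4.1.** *Fix $\kappa\in(0,q)$. For $n$ large there is a set $\Gamma\subset(0,q]\times\Omega(g,h)$, depending measurably on $B$, with the following properties. The threshold on $n$ and the constant $C$ depend only on $a$ and $\kappa$.*

1) *For each $(p_1,\dots,p_n)\in\Omega(g,h)$, the set of $p_0\in(0,q]$ with $(p_0,\dots,p_n)\notin\Gamma$ has length at most $\kappa$.*

2) *Fix $p_0\in(0,q]$, $p_{n+1}\in[\kappa,q]$, and a linear space $\mathcal W$ of finite signed measures with dimension at most $k\le n$. The set of $(p_1,\dots,p_n)$ such that*
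$$(p_0,\dots,p_n)\in\Gamma\quad\text{and}\quad\operatorname{dist}(P(\mathbf p),\mathcal W)\le e^{-gn^2},$$
*the distance being in total variation, has Lebesgue measure at most*
$$\exp\Big(-g\sum_{j=k}^n(n^2-j^2)+Cn^2h\Big).$$

*Proof.* **Step 1: bounds on the coefficients.** Let $B^*$ be $B$ truncated at degree $n^2$. By (11) and $h\le n$, for $n$ large,
$$\|B\|_{Ce^{2h}}\le e^{Ch^2}\le e^{Cnh},\qquad \|B-B^*\|_{Ce^{2h}}\le e^{-n^3}.$$
Let $y=(y_0,\dots,y_n)$ be the first $n+1$ coefficients of $T_{p_n}\cdots T_{p_0}B^*$. They are polynomials in $p_0,\dots,p_n$ of total degree at most $Cn^3$. Lemma 4.2 and Cauchy's estimate on discs of radius $p_m/n$ give
$$|y_j|+|\partial_{p_m}y_j|\le e^{-gj^2+Cnh}\qquad(1\le m\le n), \tag{13}$$
on $\Omega(g,h)$ and for all complex $p_0$ with $|p_0|\le6$.

For the untruncated series $Y=T_{p_n}\cdots T_{p_0}B$, the same lemma with $j=0$ and $j=n$ gives
$$\|Y\|_\varrho\le e^{Cnh},\qquad \Big\|Y-\sum_{j\le n}y_js^j\Big\|_\varrho\le e^{-gn^2+Cnh}. \tag{14}$$

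**Step 2: the Jacobian.** Let $\Delta(p_0)=\det(y,\partial_{p_1}y,\dots,\partial_{p_n}y)$ and $\Sigma=\sum_{j\le n}j^2$. By (13),
$$|\Delta(p_0)|\le e^{-g\Sigma+Cn^2h}\qquad(|p_0|\le6).$$
On $\Omega(g,h)$ we have
$$\sum_{m=1}^nm^2\xi_m=\sum_{j=1}^n(2j-1)\sum_{m=j}^n\xi_m\le g\Sigma+n^2h .$$
So Lemma 4.1 gives $|\Delta(0)|\ge e^{-g\Sigma-Cn^2h}$. Apply Cartan's estimate (Section 8.1) to $\Delta/\Delta(0)$. Outside a set of $p_0\in(0,q]$ of length at most $\kappa$, and with a larger $C$,
$$|\Delta(p_0)|\ge e^{-g\Sigma-Cn^2h}. \tag{15}$$
Let $\Gamma$ be the set on which (15) holds. This proves 1).

**Step 3: recovering $y$ from the predictor.** Write $p=p_{n+1}$ and $\zeta=1+pvx$. By (10) and (12),
$$W(v)\,\frac{P(\mathbf p)([-z,z])}{x^{1/2}\zeta}=\sum_i(2i+1)Y_i\,(p\zeta/q)^i ,$$
and $0<W(v)\le\sigma^2\|Y\|_\varrho\le e^{Cnh}$.

Choose $n+1$ values of $z$ for which $x$ is equally spaced in $[1/4,3/4]$. The corresponding nodes $p\zeta/q$ lie in $[0,\sigma^2]$ and are at least $\kappa^2/(2n)$ apart. For a signed measure $\nu$, interpolate the numbers $\nu([-z,z])/(x^{1/2}\zeta)$ at these nodes by a polynomial of degree at most $n$, and divide its $i$-th coefficient by $2i+1$.

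This defines a linear map $\Lambda$ into $\mathbb R^{n+1}$ that depends on $\mathbf p$ only through $p_{n+1}$. By Lagrange's formula, the interpolation operator and $\Lambda$ have norm at most $(Cn)^n$. Since $2i+1\le3^i$, (14) gives
$$|W(v)\Lambda P(\mathbf p)-y|\le e^{-gn^2+Cnh}.$$
Consequently, on the set $\mathcal E$ described in 2),
$$\operatorname{dist}(y,\Lambda\mathcal W)\le d:=e^{-gn^2+Cnh}. \tag{16}$$

**Step 4: comparison of volumes.** Consider the polynomial map $\Psi(\tau,p_1,\dots,p_n)=\tau y$ on $[1,2]\times\mathcal E$. Its Jacobian is $\tau^n\Delta(p_0)$. By Bézout's theorem, a point has at most $(Cn^3)^{n+1}$ preimages at which the Jacobian does not vanish.

By (13), the image lies in an ellipsoid with semi-axes $r_j=e^{-gj^2+Cnh}$, $0\le j\le n$. By (16), it also lies within $2d$ of a fixed subspace of dimension $k$. The orthogonal projection of the ellipsoid on this subspace has volume at most $2^kr_0\cdots r_{k-1}$, because a projection does not increase singular values. The area formula and (15) now give
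$$e^{-g\Sigma-Cn^2h}\operatorname{Leb}(\mathcal E)\le(Cn^3)^{n+1}\,2^kr_0\cdots r_{k-1}\,(4d)^{n+1-k}.$$
This is the required bound. □

### 4.3 Number of components and number of values

**Theorem 4.1.** *Let $0<|a|<1$ be fixed. As $t\to\infty$, uniformly in $k\ge1$,*
$$\log N_k(t)=\sum_{j\ge k}(t-\ell j^2)_++O(t\log t).$$
*The lower bound remains true if $D(Q)$ is replaced by $\frac12E\|\tilde P-Q\|^2$.*

*Proof.* **Upper bound.** Let $\delta=ce^{-t}$, with $c$ small. We round $(v,\alpha)\in[1,\sigma^2]\times\mathcal A^*$ as follows. Replace $v$ by the nearest point $\bar v$ of a grid of $[1,\sigma^2]$ with mesh at most $\delta$. For $j\ge k$, set
$$\bar\alpha_j=\delta8^{-j}m_j,\qquad m_j=\lfloor8^j\alpha_j/\delta\rfloor . \tag{17}$$
Add the removed mass to $\alpha_0$ and keep the other weights. Then $\|\alpha-\bar\alpha\|_4\le2\delta$. By (1) and (7), rounding $(V_0,\alpha^{(0)})$ gives a loss at most $e^{-2t}$.

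Given $\bar v$ and $(m_j)_{j\ge k}$, the law $P_{\bar v,\bar\alpha}$ is a mixture of $k$ fixed laws, obtained by placing all the remaining mass on one of the indices $0,\dots,k-1$. The grid needs $e^{O(t)}$ points. By (6), $m_j$ vanishes unless $j\le C\sqrt t$. For such $j$, the logarithm of the number of its values is at most $(t-\ell j^2)_++O(\sqrt t\log t)$. Summing gives the upper bound.

**Lower bound.** By stationarity we may work with $\tilde P_{n+1}$, and we condition on $\underline Z_{-1}$. Let $\tilde q=q(1-1/n)$ and $u_m=1+\tilde q+\dots+\tilde q^m$. Consider the box of values of $\mathbf p$ defined by
$$0<p_0\le q/2,\qquad u_m\le V_m\le u_m+\frac q{2n}\quad(1\le m\le n+1),$$
where $V_m=1/(1-p_m)$. It corresponds to a run of large observations.

In the box, $1<V_m<1+qV_{m-1}$ for $0\le m\le n+1$. By (9), the conditional density of $\mathbf p$ is therefore at least $c^{n+2}$ there. For $m\ge1$ we also have $\tilde q(1-q^m)\le p_m\le q$. So the nonnegative numbers $\xi_m-\ell$, $1\le m\le n$, have a sum bounded by $C$. For $n$ large, it follows that $(p_1,\dots,p_n)\in\Omega(\ell,\log n)$ and $p_{n+1}\ge q/4$.

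Apply Proposition 4.1 with $\kappa=q/4$. By 1), the part of the box where $(p_0,\dots,p_n)\in\Gamma$ has volume at least $(c/n)^{n+1}$. Suppose that $Q$ has type $(k,N)$, with $k\le n$ and
$$\log N\le\ell\sum_{j=k}^n(n^2-j^2)-C_2n^2\log n. \tag{18}$$
Apply 2) to the span of each dictionary and integrate over $p_0$ and $p_{n+1}$. If $C_2$ is large, then on at least half of this part $P(\mathbf p)$ is at distance more than $e^{-\ell n^2}$ from all $N$ spans. Hence
$$D(Q)\ge\tfrac12E\|\tilde P-Q\|^2\ge\exp(-2\ell n^2-C_3n\log n).$$

Take the largest $n$ for which the right-hand side exceeds $e^{-2t}$. Then $\ell n^2=t-O(\sqrt t\log t)$, and (18) must fail for any $Q$ with loss at most $e^{-2t}$. Replacing $\ell n^2$ by $t$ in $\sum_{j\ge k}(\ell n^2-\ell j^2)_+$ changes this sum by $O(t\log t)$. This proves the lower bound when $k\le n$. When $k>n$, the sum in the theorem is $O(t\log t)$ and there is nothing to prove. □

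Let $D_k$ be the infimum of $D(P_{w,\bar\alpha})$, where the scale $w>0$ and the probability $\bar\alpha$ on $\{0,\dots,k-1\}$ are arbitrary measurable functions of $\underline Z_0$. The approximations of GK are of this form, with $k=1$ and $k=2$.

**Corollary 4.1.**

1) *We have $\log N_1(t)=\frac{2}{3\sqrt\ell}\,t^{3/2}+O(t\log t)$. Thus, as $N\to\infty$, the infimum of the loss over predictors with $N$ values is*
$$\exp\big(-(1+o(1))(18\ell)^{1/3}(\log N)^{2/3}\big).$$

2) *As $k\to\infty$, $D_k=|a|^{(2+o(1))k^2}$.*

*Proof.* For 1), compare the sum in Theorem 4.1 with an integral and invert.

For the upper bound in 2), keep the scale $V_0$ and move all weights of index at least $k$ to the index $0$. By (1), (6) and (7), the loss is at most $e^{-2\ell k^2+O(k\log k)}$.

Conversely, fix $\epsilon>0$ and let $t=(1+\epsilon)\ell k^2$. Suppose that $Q=P_{w,\bar\alpha}$ has loss at most $e^{-2t}$. By (2),
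$$(1+w)^{-k}\le Q([-1,1])\le(1+w)^{-1/2},\qquad c\le\tilde P([-1,1])\le2^{-1/2}.$$
So $\|\tilde P-Q\|\ge c$ whenever $w\notin[1/(10k),C]$, for a suitable $C$. Also, (2) gives $\|P_{w,\bar\alpha}-P_{w',\bar\alpha}\|\le(k+2)|\log(w/w')|$.

For $k$ large, replace $w$ by the nearest point of a regular grid of $[1/(10k),C]$ with $N=\lfloor e^{2t}\rfloor$ points. The new predictor $Q'$ has type $(k,N)$ and satisfies $\|\tilde P-Q'\|\le C\|\tilde P-Q\|+e^{-t}$. Hence $E\|\tilde P-Q'\|^2\le Ce^{-2t}$. Theorem 4.1 then gives $2t\ge c_\epsilon k^3-O(k^2\log k)$ with $c_\epsilon>0$, which is false for $k$ large. □

**Remark.** The total loss $nD_k$ over $n$ observations tends to $0$ if $k\ge(1+\epsilon)\sqrt{\log n/(2\ell)}$. It tends to infinity if $k\le(1-\epsilon)\sqrt{\log n/(2\ell)}$.

### 4.4 Entropy of an approximate predictor

The constant $\ell$ comes from rare runs of large observations. The average memory is governed by typical runs instead. Let $H(t)$ be the infimum of the Shannon entropy of $Q$, in natural units, over countably valued predictors with $D(Q)\le e^{-2t}$.

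**Theorem 4.2.** *Let $0<|a|<1$ be fixed. As $t\to\infty$,*
$$H(t)\sim\frac{2}{3\sqrt\gamma}\,t^{3/2}.$$
*In particular, $H(t)/\log N_1(t)\to\sqrt{\ell/\gamma}<1$.*

*Proof.* **Upper bound.** Use the rounding (17) with $k=1$. The entropy of $\bar v$ is $O(t)$. Since $m_j\le e^{Ct}$, comparison with the distribution proportional to $1/(1+m)$ on $\{0,\dots,\lfloor e^{Ct}\rfloor\}$ bounds the entropy of $m_j$ by $E\log(1+m_j)+O(\log t)$. For $j\le C\sqrt t$, Proposition 3.1 bounds this by
$$(t-\gamma j^2)_++E|A_j-\gamma j^2|+O(\sqrt t\log t).$$
The sum over $j\le C\sqrt t$ is $\frac2{3\sqrt\gamma}t^{3/2}+o(t^{3/2})$.

**Lower bound.** Let $n=\lfloor\sqrt{t/\gamma}\rfloor-1$, and shift $Q$ to time $n+1$. By (1) and Markov's inequality, $\|\tilde P_{n+1}-Q\|\le e^{-\gamma n^2}$ with probability tending to one. By the ergodic theorem there is $h=o(n)$, with $h\ge\log n$, such that $(p_1,\dots,p_n)\in\Omega(\gamma,h)$ with probability tending to one. Let $\Gamma$ be given by Proposition 4.1 with $g=\gamma$.

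We check that the exceptional values of $p_0$ have small probability, uniformly in $n$. Let $\mathcal G$ be generated by $\underline Z_{-1}$, $p_1$, $U_2$ and $(Z_m)_{m\ge2}$. The series $B$ and the variables $p_1,p_2,\dots$ are $\mathcal G$-measurable. By the Markov property, the law of $p_0$ given $\mathcal G$ is its law given $(\underline Z_{-1},p_1,U_2)$. This law has a density $\psi$, because $(p_0,p_1,U_2)$ has a joint density given $\underline Z_{-1}$. By Proposition 4.1 1),
$$\mathbb P\big((p_1,\dots,p_n)\in\Omega(\gamma,h),\ (p_0,\dots,p_n)\notin\Gamma\big)\le\mathbb P\big(\psi(p_0)>\kappa^{-1/2}\big)+\kappa^{1/2}.$$
The right-hand side does not depend on $n$ and tends to $0$ with $\kappa$.

Given $\epsilon>0$, we can therefore choose $\kappa$ so that, for $n$ large, the event
$$\mathcal F=\big\{(p_0,\dots,p_n)\in\Gamma,\ \min(p_0,p_{n+1})\ge\kappa,\ \|\tilde P_{n+1}-Q\|\le e^{-\gamma n^2}\big\}$$
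has probability at least $1-\epsilon$. Under its first two conditions, (9) bounds the conditional density of $\mathbf p$ by $e^{Cn}$, since $\xi_1+\dots+\xi_n\le\gamma n+h$. Proposition 4.1 2), with $k=1$, now gives
$$\sup_{Q_0}\ \mathbb P(\mathcal F,\ Q=Q_0)\le\pi:=\exp\big(-\tfrac23\gamma n^3+o(n^3)\big).$$
The entropy of $Q$ is at least $\mathbb P(\mathcal F)$ times its entropy given $\mathcal F$. It is thus at least $(1-\epsilon)\log((1-\epsilon)/\pi)$. Let $t\to\infty$ and then $\epsilon\to0$. □

## 5 A recursive approximation with optimal memory

The rounding (17) uses the exact filter. We now show that the same bound on the number of values is attained by an algorithm that stores nothing but its rounded state. We need a stability property that is uniform in the data.

**Lemma 5.1.** *There is $\rho<1$, depending only on $a$, with the following property. Let $v\in[1,\sigma^2]$ and $\alpha,\bar\alpha\in\mathcal A$. Apply (3)-(4) to $(v,\alpha)$ and to $(v,\bar\alpha)$ with the same nonzero $z_1,\dots,z_m$. The resulting weights differ by at most $C\rho^m\|\alpha-\bar\alpha\|_4$ in the norm $\|\cdot\|_2$.*

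Section 8.2 contains the proof.

**Theorem 5.1.** *Let $0<|a|<1$ be fixed. For $t$ large, there is a deterministic recursion $s_n=\Phi(s_{n-1},z_n)$ on a finite set $\mathcal S$, with a fixed initial state and a probability $Q_s$ attached to each state, such that*
$$\log|\mathcal S|\le\frac{2}{3\sqrt\ell}\,t^{3/2}+O(t\log t)$$
*and the following hold.*

1) *For all $n$ and all nonzero $z_1,\dots,z_n$, the log-density of $Q_{s_n}$ is uniformly within $e^{-t}$ of the exact log-density of $Z_{n+1}$ given $Z_1=z_1,\dots,Z_n=z_n$.*

2) *For data from the model, $\limsup_nE\,K(\tilde P_n,Q_{s_n})\le e^{-2t}$.*

*Proof.* Use the rounding (17) with $k=1$. Choose one point of $[1,\sigma^2]\times\mathcal A^*$ in each of its nonempty cells. Let $\mathcal S$ consist of these points and of the initial state $(\sigma^2,\delta_0)$. The map $\Phi$ applies (3)-(4) and moves the result to the chosen point of its cell. Set $Q_{(v,\alpha)}=P_{v,\alpha}$. The cells were counted in the proof of Theorem 4.1.

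Let $(\bar v_n,\bar\alpha^n)$ be the state and $(v_n,\alpha^n)$ the exact parameters. We have $|\bar v_n-v_n|\le q|\bar v_{n-1}-v_{n-1}|+\delta$, so $|\bar v_n-v_n|\le C\delta$.

The quantities $x$ and $p$ are Lipschitz in $v$, uniformly in $z$. By Lemma 3.1 1), the derivatives of $\alpha'$ with respect to $x$ and $p$ are bounded in $\|\cdot\|_4$, uniformly on $\mathcal A$. Hence $\bar\alpha^n$ is within $C\delta$, in $\|\cdot\|_4$, of the weights obtained by one exact step from $(v_{n-1},\bar\alpha^{n-1})$. A telescoping sum and Lemma 5.1 give
$$\|\bar\alpha^n-\alpha^n\|_2\le C\delta\sum_{m\ge0}\rho^m .$$
Now 1) follows from (7), if the constant in $\delta=ce^{-t}$ is small enough.

For 2), repeat the comparison with $(V_n,\alpha^{(n)})$ in place of $(v_n,\alpha^n)$. The different initial condition adds only $O(n\max(q,\rho)^n)$. Conclude by (7) and (1). □

**Remark.** By stationarity, any algorithm with $N$ states defines at each time a predictor of type $(1,N)$. So Corollary 4.1 shows that the size of $\mathcal S$ is optimal for 2), up to the stated error term.

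## 6 The one- and two-component estimators

Let $\theta=(a^2,\beta^2)$ now denote a variable parameter, with true value $\theta_0=(q,1)$. GK compute the scales by the recursion
$$v\mapsto\beta^2+a^2\frac{vz^2}{z^2+v},$$
started from $\beta^2/(1-a^2)$. Their approximate likelihood $L^{(1)}_n(\theta)$ uses the densities (2) with $\alpha=\delta_0$. Their $L_n^{(2)}(\theta)$ uses $\alpha=(\beta^2/v,1-\beta^2/v)$.

By their Theorem 5.1, $n^{-1}\log L_n^{(i)}(\theta)$ converges almost surely to a limit $\mathcal C_i(\theta)$. This limit is the expectation of the corresponding log-density at $Z_1$, computed with the stationary scale $V(\theta,\underline Z_0)$.

**Theorem 6.1.** *For every $0<q<1$ and $i=1,2$,*
$$\frac{\partial\mathcal C_i}{\partial(a^2)}(\theta_0)>0 .$$
*Let $\tilde\theta_n^{(i)}$ maximize $L_n^{(i)}$ over a fixed set containing a neighbourhood of $\theta_0$. There is a neighbourhood of $\theta_0$ which, almost surely, contains $\tilde\theta^{(i)}_n$ for only finitely many $n$.*

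*Proof.* Keep $\beta=1$. The two densities are
$$g_1(z)=\frac{v}{2(z^2+v)^{3/2}},\qquad g_2(z)=\frac{v+(3v-2)z^2}{2(z^2+v)^{5/2}} .$$
Their scores are
$$\partial_v\log g_1=\frac1v-\frac{3}{2(z^2+v)},\qquad \partial_v\log g_2=\frac{1+3z^2}{v+(3v-2)z^2}-\frac5{2(z^2+v)} .$$
For $v\ge1$, each score is bounded, strictly increasing in $z^2$, and centered under its own density.

By (4), $G_{\alpha^{(0)}}(s)$ is the product of $1-p_0+p_0s$ and of a probability generating function. The latter is not constant, since $\alpha_2^{(0)}>0$ by Proposition 3.1. Thus
$$G_{\alpha^{(0)}}(s)<1-p_0+p_0s<1\qquad(0<s<1).$$
By (2), $|Z_1|$ is strictly stochastically larger under $\tilde P$ than under $g_1$ or $g_2$ with $v=V_0$. Both scores therefore have a positive conditional expectation given $\underline Z_0$.

The derivatives of the scale iterates with respect to $a^2$ satisfy $\dot v_n=v_{n-1}x_n+a^2x_n^2\dot v_{n-1}$. As the starting time tends to $-\infty$, they converge locally uniformly in $a^2$. So $V(\theta,\underline Z_0)$ has a bounded, almost surely positive derivative near $\theta_0$. Differentiating under the expectation proves the first assertion.

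Choose $\theta_1$ in the parameter set with $\mathcal C_i(\theta_1)>\mathcal C_i(\theta_0)$. Near $\theta_0$, the scale iterates have bounded derivatives in $\theta$, and the log-densities have bounded derivatives in $(v,\beta^2)$. Hence $n^{-1}\log L_n^{(i)}$ is Lipschitz there, uniformly in $n$ and in the data. By the convergence at $\theta_0$ and at $\theta_1$, its supremum over a small fixed neighbourhood of $\theta_0$ is eventually less than its value at $\theta_1$. □

**Remark.** The two-component approximation keeps exactly one of the Bernoulli variables that make up the mixture index. Dropping the others always makes the predicted observation too small, which is the source of the bias.

## 7 Concluding remarks and open problems

Short mixtures approximate this likelihood very well, but no fixed length is exact. Plain truncation attains the best exponent $2\ell k^2$. The optimal memory is of order $t^{3/2}$. Its constant is given by the Lipschitz bound of the scale recursion when states are counted, and by its Lyapunov exponent when entropy is used.

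Three questions are not settled here. Theorem 6.1 shows that $\theta_0$ does not maximize $\mathcal C_i$, but it does not decide whether the maximizer is unique. Our error terms are not uniform as $|a|\to1$. Finally, Lemma 4.1 relies on the particular noise, and we do not know whether the exponent $3/2$ persists for other non-Gaussian observations of an AR(1) signal.

## 8 Appendix

### 8.1 Two classical results

**Cartan's estimate** (Levin, 1996, Section 11.3). For each $\kappa\in(0,1)$ there is a constant $A(\kappa)$ with the following property. Let $f$ be entire, with $f(0)=1$ and $|f|\le e^L$ on $\{|w|\le6\}$. Then $|f|\ge e^{-A(\kappa)L}$ on the unit disc, outside a union of discs whose diameters sum to at most $\kappa$.

**Harris' theorem** (Hairer and Mattingly, 2011, Theorem 1.3). Let $\Pi$ be a Markov kernel on $\mathbb N$ and let $\mathcal V\ge0$. Assume that $\Pi\mathcal V\le\frac12\mathcal V+L$, and that $\Pi(i,0)\ge\pi>0$ whenever $\mathcal V(i)\le5L$. Then there are $\beta_*>0$ and $\rho<1$, depending only on $L$ and $\pi$, such that $\Pi$ contracts by the factor $\rho$ the distance $\sum_i(1+\beta_*\mathcal V(i))|\nu_i-\bar\nu_i|$ between probabilities.

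### 8.2 Proof of Lemma 5.1

*Proof.* The two recursions share the scales $v_0=v,v_1,\dots,v_m$ and the numbers $x_r,p_r$. Set
$$L_r(i,j)=(2i+1)x_r^i\binom{i+1}{j}p_r^j(1-p_r)^{i+1-j}.$$
By (4), the final weights are proportional to $\alpha L_1\cdots L_m$. Let $\phi_r$ be the multiple of $L_{r+1}\cdots L_m\mathbf 1$ with $\phi_r(0)=1$. Up to a factor independent of $i$, $\phi_r(i)$ is the likelihood of $z_{r+1},\dots,z_m$ when $U_{r+1}$ has law $\mu_{v_r,i}$.

We claim that, for every $b>1$, there is $C_b$ depending only on $a$ and $b$ such that
$$\phi_r(i)=\chi_r^i\,\tilde\phi_r(i),\qquad0<\chi_r\le1,\qquad1\le\tilde\phi_r(i)\le C_b\,b^i. \tag{19}$$
This is clear for $r=m$. For $r<m$, let $f(u)$ be the likelihood of $z_{r+1},\dots,z_m$ given $U_{r+1}=u$.

The stationary AR(1) process is reversible. So $f(u)e^{-u^2/2\sigma^2}$ is proportional to the density of the filter that starts from $(\sigma^2,\delta_0)$ and reads $z_m,\dots,z_{r+1}$ in this order. By Lemma 3.1, this filter is $\mathrm{SG}(\hat v,\hat\alpha)$, where $\hat v\le\sigma^2$ and $\hat\alpha$ is a Bernoulli sum with mean at most $M+2$.

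It follows that $f\mu_{v_r,0}$, once normalized, is an SG law with scale $w$ given by
$$1/w=1/v_r+1/\hat v-1/\sigma^2 .$$
In particular $w\le\min(v_r,\hat v)$. Its weights are proportional to $\hat\alpha_j(w/\hat v)^j$, so they are the law of a Bernoulli sum $J$ with mean at most $M+2$. With $(-1)!!=1$, we obtain
$$\phi_r(i)=\Big(\frac w{v_r}\Big)^i\,E\,\frac{(2i+2J-1)!!}{(2i-1)!!\,(2J-1)!!}.$$
The last ratio is at least $1$. It is at most $\binom{2i+2J}{2i}\le\tau^{-2i}(1-\tau)^{-2J}$ for any $0<\tau<1$. Since $Es^J\le e^{(M+2)s}$ for $s\ge1$, the choice $\tau=b^{-1/2}$ proves (19).

Let $\Pi_r$ be the Markov kernel with $\Pi_r(i,j)$ proportional to $L_r(i,j)\phi_r(j)$. The final weights are $\nu\Pi_1\cdots\Pi_m$, where $\nu$ is the probability proportional to $(\alpha_i\phi_0(i))_i$. By (19), $\Pi_r(i,\cdot)$ is a binomial law with $i+1$ trials and success probability at most $q$, reweighted by $\tilde\phi_r$. With $\mathcal V(i)=2^i$, this gives
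$$\Pi_r\mathcal V(i)\le C_b(1-q+2bq)^{i+1},\qquad \Pi_r(i,0)\ge C_b^{-1}\big((1-q)/b\big)^{i+1}.$$
Choose $b>1$ with $1-q+2bq<2$. Harris' theorem then applies to all the $\Pi_r$ with the same constants. Hence the two final weight vectors differ by at most $C\rho^m\|\nu-\bar\nu\|_2$, where $\bar\nu$ is built from $\bar\alpha$ in the same way.

Finally, $\phi_0(i)\le C2^i$, both normalizing constants are at least $c_0$, and $\|\bar\alpha\|_4\le C$. Therefore $\|\nu-\bar\nu\|_2\le C\|\alpha-\bar\alpha\|_4$. □
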